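# On the Hidden Trust Region of Group-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO and its variants apply a few Adam steps to a clipped surrogate, and clipping is expected to act as a trust region. Momentum can carry the policy past the clipping boundary, which suggests that the two mechanisms work against each other. We prove that, over many rounds, they combine into a trust-region solver. With as few as two steps per round and one group per step, unmodified Adam approximately maximizes an explicit concave population objective. The optimally tuned worst-case error is $\Theta(\sqrt{1-\beta_1})$, so it decreases as momentum grows. Three consequences follow. (i) When the mean gradient has an objective, the long-run overshoot on fresh tokens is $O(\xi(1-\beta_1))$ at learning rate $\xi$, after a closed-form rescaling of the clipping range. (ii) A sharp threshold on the number of steps per round decides whether clipping or the learning rate sets the speed of the policy. (iii) On the clipping side of this threshold, high-momentum training converges to a flow that does not depend on the parametrization, and the gain in the objective can be read off the clipped tokens.

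## 1 Introduction

Ratio clipping was introduced in PPO as a first-order substitute for the constrained step of TRPO (Schulman et al., 2015, 2017). Group-based methods for language models inherit it (Shao et al., 2024; Liu et al., 2025). Whether the substitute does the intended job has remained unclear. The surrogate sees only sampled tokens, it is optimized for only a few steps, and the ratios often leave the clipping range (Wang et al., 2019; Engstrom et al., 2020).

Fontana et al. (2026) trace part of the problem to the optimizer. After clipping has switched off a gradient, Adam's momentum keeps moving the parameters. They leave a momentum-aware correction open and suggest that clipping might be dispensable. They also show that the value of the surrogate does not measure progress. Their overshoot argument concerns a single round, whereas Adam's state persists from one round to the next.

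This work analyzes the whole run. Momentum makes Adam's step a slowly varying velocity. The ratios are reset at every round, so they measure this velocity, and clipping acts on it as a brake. We show that the velocity settles near the solution of a population trust-region problem, and we find the sharp order of the error (Theorem 1 and Proposition 2). We then derive (i) a parametrization-invariant limit of the training dynamics; (ii) a bound on the total overshoot, and a threshold that determines when large overshoot occurs; and (iii) an identity between progress and clipped tokens.

## 2 Related Work

Existing guarantees for clipping are mainly of two kinds. Some assume an idealized inner solver, such as exact maximization (Kuba et al., 2022) or mirror descent in policy space (Huang et al., 2024). Others analyze gradient steps and treat clipping as a bias to be kept small, through small learning rates (Döring et al., 2026) or a population KL budget (Su et al., 2026). When steps are small relative to the clipping range, clipping drops out of the leading-order dynamics (Rad et al., 2026). We study the opposite regime, where it determines them. To our knowledge, no earlier result shows that Adam with clipping computes a trust-region step.

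Several ingredients have precedents. Warm-starting an inner solver from the previous update appears in Martens (2010) and Goldshlager et al. (2024), and Tan et al. (2024) test it as a modification of PPO. Plesner et al. (2026) and Wang and Wang (2026) observe that advantages of both signs pull a ratio back toward the clipping range. The view of a momentum method as an online learner of its own increments is due to Cutkosky et al. (2023) and Ahn et al. (2024). Our estimates for Adam use a discrete form of the energy of Barakat and Bianchi (2021) and the logarithmic telescoping of Défossez et al. (2022).

## 3 Formulation

**Surrogate.** We use the unified objective of Fontana et al. (2026), with a symmetric clipping range $\varepsilon>0$ and no regularizer. There are finitely many prompts and responses, and rewards may be random. Round $k$ starts at $\theta_k$ and takes $\mu\ge2$ steps. Given the history $\mathcal H_k$ before the round, each step uses a minibatch of groups with the on-policy law of $\pi_{\theta_k}$. The $\mu$ minibatches may coincide, overlap or be independent.

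Token $j$ of a minibatch has a coefficient $a_j$, equal to its weight times its advantage, and a log-probability $\lambda_j(\theta)$. Up to an additive constant, the clipped surrogate is

$$
\mathcal L(\theta)=\sum_j\min\{a_j(s_j(\theta)-1),\ \varepsilon|a_j|\},\qquad s_j(\theta)=e^{\lambda_j(\theta)-\lambda_j(\theta_k)}. \tag{1}
$$

Its gradient is $\sum_j\zeta_ja_j\nabla s_j$. The mask $\zeta_j$ is $0$ for clipped tokens, $1$ for unclipped tokens, and any value in $[0,1]$ at a tie. This covers the weights of GRPO, Dr. GRPO, DAPO and CPPO. It covers GSPO if $\lambda_j$ is a response's mean log-probability.

**Optimizer.** We use Adam with bias correction (Kingma and Ba, 2015), and never reset its state. Let $\vartheta_t$ be the iterate after $t$ steps, so $\theta_k=\vartheta_{k\mu}$. With $g_t=\nabla\mathcal L(\vartheta_{t-1})$ and $m_0=v_0=0$,

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
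$$

$$
\Delta_t:=\vartheta_t-\vartheta_{t-1}=\xi\,\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon_A},\qquad \hat m_t=\frac{m_t}{1-\beta_1^t},\quad \hat v_t=\frac{v_t}{1-\beta_2^t}.
$$

Write $\gamma=1-\beta_1$, and let $\|\cdot\|$ be the maximum norm. We assume the following throughout.

- **(A1)** A minibatch has at most $n$ tokens. The $a_j$ depend only on the sampled minibatch, and $\sum_j|a_j|\le1$.
- **(A2)** Every token log-probability satisfies $|\partial_i\lambda|\le w_i$ and $\|\nabla\lambda(\theta)-\nabla\lambda(\theta')\|_1\le M\|\theta-\theta'\|$, where $w_i\ge\epsilon_A>0$ and $\sum_iw_i\le M$.
- **(A3)** $\frac12\le\beta_1\le\beta_2<1$, $\ \gamma\le\kappa(1-\beta_2)$, and $\xi\le\min\{\gamma,\,1/(M\mu\sqrt\kappa)\}$.

Bounded coefficients can always be normalized as in (A1), because rescaling $\mathcal L$ and $\epsilon_A$ together leaves the run unchanged. The letter $C$ denotes constants that depend only on $(M,n,\mu,\kappa)$.

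**The hidden objective.** Let $\mathbb E_\theta$ average over a fresh minibatch from $\pi_\theta$, and let $\psi_j=\nabla\lambda_j(\theta)$. Define

$$
\boxed{\ \Psi_\theta(z)=\frac1\mu\sum_{\ell=0}^{\mu-1}\mathbb E_\theta\sum_j\min\Big\{a_j\langle\psi_j,z\rangle,\ \frac\mu\ell|a_j|\Big\}\ } \tag{2}
$$

where the term $\ell=0$ has no cap. This function is concave and contains no parameter of Adam. Its argument is an update measured in units of the clipping range. The update actually made in round $k$ is

$$z_k=(\theta_{k+1}-\theta_k)/\varepsilon .$$

Let $F(\theta)=\mathbb E_\theta\sum_ja_j\psi_j$ be the mean gradient, and let $\mathcal I_\theta=\mathbb E_\theta\sum_j|a_j|\psi_j\psi_j^\top$ be the advantage-weighted Fisher matrix. We have $\Psi_\theta(z)=\langle F,z\rangle$ on the hard trust region, where $|\langle\psi_j,z\rangle|\le\mu/(\mu-1)$ for every possible token. Everywhere, the inequality $(y-c)_+\le y^2/(4c)$ gives

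$$
\langle F,z\rangle-\tfrac18z^\top\mathcal I_\theta z\ \le\ \Psi_\theta(z)\ \le\ \langle F,z\rangle. \tag{3}
$$

Hence $\sup\Psi_\theta$ is at least the first-order gain of the best step in the hard trust region. It is also at least $2F^\top\mathcal I_\theta^{+}F$, as the natural gradient step $z=4\mathcal I_\theta^+F$ shows (cf. Kakade, 2001). We write $\Psi^*_B(\theta)=\max_{\|u\|\le B}\Psi_\theta(u)$.

## 4 The Problem That Adam Solves

For a run of $K$ rounds, put

$$
\Lambda=1+\log K+\log\frac M{\epsilon_A},\qquad \eta=\xi\Big(\gamma+\frac\Lambda K\Big),
$$

$$
\delta(B)=\frac\eta\varepsilon+B^2\frac\varepsilon\xi+B\Big(\sqrt{\xi/\gamma}+\frac1{\gamma K}\Big).
$$

> **Theorem 1 (Hidden trust region).** For every $B\ge0$ and every $(\mathcal H_k)$-stopping time $\tau\le K$,
> $$\frac1K\,\mathbb E\sum_{k<\tau}\big[\Psi^*_B(\theta_k)-\Psi_{\theta_k}(z_k)\big]\ \le\ C\,\delta(B). \tag{4}$$

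The proof is in Appendices A and B. The theorem needs no large batch and no lower bound on $\hat v_t$, and it depends on $\epsilon_A$ only through a logarithm. It allows biased weightings such as length normalization. Although each step sees few tokens, the conclusion concerns the population objective.

For long runs with small steps, the leading terms of $\delta$ are $\xi\gamma/\varepsilon$ and $B^2\varepsilon/\xi$. For fixed $B$, the choice $\xi=\varepsilon/\sqrt\gamma$ makes both of order $\sqrt\gamma$. This order cannot be improved.

> **Proposition 2 (Sharpness).** Fix $\beta_1$, $\beta_2$, $\epsilon_A\le1$ and the ratio $\xi/\varepsilon$. Let $\xi\to0$ and $K\to\infty$ with $\xi K\to0$. There is an instance with $M=1$ and $n=\mu=2$ on which the left side of (4), with $B=5$ and $\tau=K$, has limit inferior at least
> $$c\,\big(\xi\gamma/\varepsilon+\min\{1,\varepsilon/\xi\}\big)\ \ge\ c\sqrt\gamma .$$
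> Here $c>0$ depends only on $\kappa$.

No choice of $\xi/\varepsilon$ can therefore replace momentum. The proof is in Appendix C.

**Parametrization invariance.** By the *high-momentum limit* we mean that the problem, $\mu$, $\kappa$ and $\epsilon_A$ are fixed, and

$$
\varepsilon/\xi\to0,\qquad \xi\gamma/\varepsilon\to0,\qquad \xi\log(1/\xi)/\gamma\to0. \tag{5}
$$

An example is $\gamma=\varepsilon^{1/2}$ and $\xi=\varepsilon^{3/4}$ with $\varepsilon\to0$. In this limit a single full-size Adam step would overshoot the clipping range by an unbounded factor. Nevertheless, (5) gives $\xi^2/\varepsilon\to0$. It also gives $\eta\sim\xi\gamma$ and $\delta(B)\to0$ for fixed $B$, whenever $K$ lies between constant multiples of $1/\xi$ and $1/\varepsilon$.

Let $\bar\pi_x$ be a policy family satisfying (A2), and let $\bar\Psi_x$ be its objective (2). Suppose that it is trained through a network $x=\phi(\theta)$. Assume that the Jacobian $D\phi$ is bounded and Lipschitz and has a uniformly bounded right inverse, so overparametrization is allowed.

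For any policy family, define

$$
P_\theta(z)=\mathbb E_\theta\sum_j(a_j\langle\psi_j,z\rangle)_+,\qquad N_\theta(z)=P_\theta(-z).
$$

These measure the token movement that agrees and disagrees with the advantages. Let $\mathcal U$ be the open set of $x$ such that $\bar P_x(y)<\mu\bar N_x(y)$ for all $y\ne0$. Section 5 interprets this condition.

> **Proposition 3 (Invariant flow).** Consider the differential inclusion
> $$\dot X(\sigma)\in\operatorname*{arg\,max}_y\bar\Psi_{X(\sigma)}(y),\qquad X(0)=\phi(\theta_0). \tag{6}$$
> Let $\mathcal K\subset\mathcal U$ be compact. Suppose that every absolutely continuous solution on an interval $[0,S']$, $0\le S'\le S$, stays in the interior of $\mathcal K$. Let $X^\varepsilon$ linearly interpolate the values $X^\varepsilon(k\varepsilon)=\phi(\theta_k)$. In the high-momentum limit, the uniform distance on $[0,S]$ from $X^\varepsilon$ to the solution set of (6) tends to zero in probability.

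The hypothesis holds for small $S$ whenever $\phi(\theta_0)\in\mathcal U$. The inclusion (6) involves neither the network's Jacobian nor Adam's preconditioner. Fontana et al. (2026) show that Adam removes the scale of the reward. In this limit, Adam and clipping together also remove the parametrization, as natural gradient methods do. If $\bar F=\nabla\bar J$, then (3) gives

$$\frac{d}{d\sigma}\bar J(X)\ \ge\ 2\,\nabla\bar J^\top\bar{\mathcal I}^{+}\nabla\bar J .$$

The flow does not remove the bias of a weighting scheme. Since $\bar\Psi_x$ is linear on the hard trust region, any nonzero $\bar F$ places its maximizers on or beyond the boundary. An arbitrarily weak shared-prefix bias, when it is the only signal, therefore moves the policy at full trust-region speed. Proposition 3 is proved in Appendix D.

## 5 Effects of Momentum on Clipping

**Overshoot.** The last gradient of a round is evaluated after $\mu-1$ of its $\mu$ steps. The range that clipping can enforce at the end of the round is therefore $\varepsilon'=\varepsilon\mu/(\mu-1)$. We measure overshoot on a fresh minibatch, holding $\theta_{k+1}$ fixed:

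$$
O_k=\mathbb E_{\theta_k}\sum_j\big(a_j(s_j(\theta_{k+1})-1)-\varepsilon'|a_j|\big)_+ .
$$

We say that the method *has objective* $J$ if $F=\nabla J$. For Dr. GRPO, $J$ is a positive multiple of the expected reward.

> **Proposition 4 (Overshoot budget).** If the method has objective $J$, then for every $B\ge0$,
> $$\frac1K\,\mathbb E\sum_{k<K}\Big[\varepsilon\Psi_B^*(\theta_k)+\frac{O_k}\mu\Big]\le\frac{\mathbb EJ(\theta_K)-J(\theta_0)}K+C\varepsilon\,\delta(B).$$
> In particular, for every clipping range,
> $$\frac1K\,\mathbb E\sum_{k<K}O_k\le C\,\xi(1-\beta_1)+C\,\frac{\sup J-J(\theta_0)+\xi\Lambda}K .$$

Up to the error term, the true improvement covers both the gain of the exact trust-region steps and the overshoot. The long-run overshoot bound decreases with momentum. This gives an answer, in an average sense, to the question of a momentum-aware correction. Adam can be left as it is, and a target range $\varepsilon'$ is obtained by clipping at $(1-1/\mu)\varepsilon'$.

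**A threshold for large overshoot.** Proposition 4 permits large overshoot while the objective rises quickly. To locate these phases, define

$$\chi(\theta)=\sup_z\frac{P_\theta(z)}{N_\theta(z)}\in[1,\infty],$$

with $0/0=1$. Let $D_k=\mathbb E_{\theta_k}\sum_j|a_j|\,|s_j(\theta_{k+1})-1|$ be the total weighted movement in round $k$, so that $O_k\le D_k$. The next result holds for all weightings.

> **Proposition 5 (Threshold at $\chi=\mu$).**
>
> (a) If $\tau\le K$ is a stopping time and $\chi(\theta_k)\le\bar\chi<\mu$ for all $k<\tau$, then
> $$\frac1K\,\mathbb E\sum_{k<\tau}D_k\le\frac{C(\varepsilon+\eta)}{\mu-\bar\chi}.$$
>
> (b) Suppose that $\chi(\theta_0)>\mu$, or that clipping is removed and $F(\theta_0)\ne0$. Then there are constants $c_0,c_1>0$, depending on the instance, such that eventually in the high-momentum limit, with $K=\lceil c_0/\xi\rceil$,
> $$\frac1K\,\mathbb E\sum_{k<K}O_k\ge c_1\xi .$$

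In the limit (5), the policy thus moves $O(\varepsilon)$ per round below the threshold, and order $\xi\gg\varepsilon$ per round above it. The one-way drift described by Fontana et al. (2026) corresponds to the extreme case $N_\theta(z)=0$, where nothing opposes the motion. Part (b) also shows that clipping cannot be omitted in this regime.

The opposing force can come from tokens that occur in both winning and losing responses, such as shared prefixes. For token-level ratios, let $a_e^+$ and $a_e^-$ be the expected positive and negative coefficient mass on a context–token pair $e$. Comparing $P_\theta$ and $N_\theta$ term by term gives

$$\chi(\theta)\le\max_e\max\{a_e^+/a_e^-,\ a_e^-/a_e^+\}.$$

**Clipped tokens measure progress.** The value of the surrogate is a poor indicator of progress, but the tokens that it clips are informative. Define the observable quantity

$$
Q_k=\sum_{\ell=1}^{\mu-1}\frac1\ell\sum_j(1-\zeta_j)\,a_j\big(s_j(\vartheta_{k\mu+\ell})-1\big)\ \ge 0,
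$$

where the inner sum is over the minibatch evaluated at $\vartheta_{k\mu+\ell}$.

> **Proposition 6 (Progress identity).** Suppose that the method has objective $J$. With probability at least $1-p$, simultaneously for all $k'\le K$,
> $$J(\theta_{k'})-J(\theta_0)\ge\sum_{k<k'}Q_k-C\big(K\eta+\xi\sqrt{K\log(1/p)}\big).$$
> If $\tau\le K$ is a stopping time and $\Psi^*_B(\theta_k)=\sup\Psi_{\theta_k}$ for all $k<\tau$, then also
> $$\mathbb E\Big|J(\theta_\tau)-J(\theta_0)-\sum_{k<\tau}Q_k\Big|\le C\big(K\varepsilon\,\delta(B)+\xi\sqrt K\big).$$

For $K$ of order $1/\varepsilon$, both errors vanish in the high-momentum limit. Along the flow of Proposition 3, the cumulative statistic therefore equals the true gain in $J$, even when it is computed on reused data. Propositions 4–6 are proved in Appendix E.

## 6 Conclusion

Within one round, momentum can defeat clipping. Across rounds, it lets a few noisy steps per round solve a population trust-region problem, with tuned error of exact order $\sqrt{1-\beta_1}$. This single estimate yields an overshoot budget, a threshold for large overshoot, a parametrization-invariant limit, and a measure of progress.

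## Limitations

The bounds average over rounds and tokens, and do not control every individual ratio. We omit weight decay and KL regularization, and we assume bounded, Lipschitz scores. The constants are not optimized, and $M$ generally grows with model size. We have not tested how closely practical settings such as $\beta_1=0.9$ approach the limit (5), and we claim no gain in sample complexity.

The condition $\chi<\mu$ can fail. For example, it fails for a tabular policy in which a final token decides a deterministic binary reward. Proposition 3 then does not apply, while Theorem 1 and Proposition 4 still do. The boundary case $\chi=\mu$ is not treated.

## Appendix A. Pathwise Properties of Adam

Write $|x|_w=\sum_iw_i|x_i|$, $\ \Delta_0=0$, and $W_T=\sum_{t\le T}\langle g_t,\Delta_t\rangle$.

> **Lemma 7.** On every sample path, for every $T\le\mu K$:
>
> 1. $\|\Delta_t\|\le\sqrt\kappa\,\xi$ and $|g_{t,i}|\le3w_i$ for all $t$ and $i$.
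> 2. $\sum_{t\le T}|\Delta_t-\Delta_{t-1}|_w\le CK\eta$.
> 3. $W_T\ge\frac34\sum_{t\le T}\langle m_t,\Delta_t\rangle\ge0$.
> 4. If $\|u_t\|\le R$, and $u_t$ is constant on each of $L$ intervals partitioning $\{1,\dots,T\}$, then
> $$\sum_{t\le T}\langle g_t,u_t\rangle\le\tfrac12W_T+C\big(TR^2/\xi+LR/\gamma\big).$$

*Proof.* We work in one coordinate and then sum over coordinates. Put

$$p_t=\frac{1-\beta_1}{1-\beta_1^t},\qquad q_t=\frac{1-\beta_2}{1-\beta_2^t},\qquad h_t=\sqrt{\hat v_t}+\epsilon_A .$$

Then $q_t\le p_t\le\kappa q_t$ and $\gamma\le p_t\le\gamma+1/t$. For $t\ge2$ we have $q_t\le2/3$ and

$$\hat m_t=(1-p_t)\hat m_{t-1}+p_tg_t,\qquad \hat v_t=(1-q_t)\hat v_{t-1}+q_tg_t^2 .$$

*Part 1.* By Jensen's inequality and $\beta_1\le\beta_2$,

$$\hat m_t^2\le p_t\sum_{s\le t}\beta_1^{t-s}g_s^2\le(p_t/q_t)\,\hat v_t\le\kappa\hat v_t .$$

This bounds the step. By (A2) and (A3), every ratio is then at most $e$ within a round. Hence $|g_t|\le3w_i$, and so $|m_t|\le3w_i$ and $h_t\le4w_i$.

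*Part 2.* For $t\ge2$, expanding the squares gives $h_t^2-(1-q_t)h_{t-1}^2\ge q_tg_t^2$. Therefore

$$b_t:=\log\frac{h_t^2}{(1-q_t)h_{t-1}^2}\ \ge\ 1-e^{-b_t}\ \ge\ \frac{q_tg_t^2}{h_t^2}.$$

The step satisfies $\Delta_t=\omega_t\Delta_{t-1}+\xi p_tg_t/h_t$, where

$$
\omega_t=(1-p_t)\frac{h_{t-1}}{h_t}=\frac{1-p_t}{\sqrt{1-q_t}}\,e^{-b_t/2},\qquad 1-p_t-b_t\le\omega_t\le\sqrt{1-p_t}\le\sqrt{\beta_1}. \tag{7}
$$

Also $p_t|g_t|/h_t\le p_t(1+g_t^2/h_t^2)\le p_t+\kappa b_t$. With part 1, this gives

$$|\Delta_t-\Delta_{t-1}|\le2\kappa\xi(p_t+b_t).$$

Since $-\log(1-q_t)\le3p_t$, telescoping yields

$$\sum_{t=2}^Tb_t\le2\log\frac{4M}{\epsilon_A}+3\sum_{t\le T}p_t,\qquad \sum_{t\le T}p_t\le\gamma T+1+\log T .$$

Add $|\Delta_1|\le\sqrt\kappa\xi$, multiply by $w_i$, and sum over $i$.

*Part 3.* Put $H_t=(1-\beta_1^t)h_t$ and $U_t=m_t\Delta_t=\xi m_t^2/H_t\ge0$, with $U_0=0$. For $t\ge2$ we have $\beta_1H_{t-1}/H_t=\omega_t$. By (7),

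$$
\gamma g_t\Delta_t=U_t-\beta_1m_{t-1}\Delta_t\ \ge\ U_t-\sqrt{\beta_1\omega_t\,U_{t-1}U_t}\ \ge\ U_t-\tfrac12\beta_1^{3/4}(U_{t-1}+U_t).
$$

The resulting bound also holds for $t=1$, because $m_0=0$. Sum over $t$ and use $1-\beta_1^{3/4}\ge\frac34\gamma$.

*Part 4.* Write $g_t=m_t+(\beta_1/\gamma)(m_t-m_{t-1})$. The second term telescopes on each interval, and contributes at most $6w_iR/\gamma$ there. For the first term, Young's inequality gives

$$m_tu_t\le\tfrac38U_t+\tfrac23H_tR^2/\xi .$$

Sum, and apply $H_t\le4w_i$ and part 3. ∎

## Appendix B. Proof of Theorem 1

### B.1 Regularity

We use two Lipschitz bounds:

$$
|\Psi_\theta(z)-\Psi_\theta(z')|\le|z-z'|_w,\qquad |\Psi_\theta(u)-\Psi_{\theta'}(u)|\le C\|u\|\,\|\theta-\theta'\|. \tag{8}
$$

The first follows from (A1) and (A2). For the second, each sum over $j$ in (2) is bounded in absolute value by $M\|u\|$, and it changes by at most $M\|u\|\|\theta-\theta'\|$. The log-likelihood of a minibatch changes by at most $nM\|\theta-\theta'\|$, which also bounds the total variation distance between the two laws. The same argument applies to $P_\theta(u)$ and $\langle F(\theta),u\rangle$.

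### B.2 The update is almost known before sampling

Let $\bar\Delta_k=\Delta_{k\mu}$ be the last step before round $k$, and let $\bar z_k=\mu\bar\Delta_k/\varepsilon$. Both are $\mathcal H_k$-measurable. Put

$$V_k=\xi^2+\sum_{t=k\mu+1}^{(k+1)\mu}|\Delta_t-\Delta_{t-1}|_w .$$

Lemma 7 and $\xi\le\gamma$ give, on every path,

$$\sum_{k<K}V_k\le CK\eta. \tag{9}$$

For every step $t$ of round $k$,

$$|\Delta_t-\bar\Delta_k|_w\le V_k,\qquad |z_k-\bar z_k|_w\le\mu V_k/\varepsilon. \tag{10}$$

Let $\vartheta=\vartheta_{k\mu+\ell}$ with $0\le\ell\le\mu$, and evaluate scores at $\theta_k$. For every token, sampled or not, (A2) and Lemma 7(1) give

$$\|\nabla s_j(\vartheta)-\psi_j\|_1\le C\xi,\qquad |s_j(\vartheta)-1-\langle\psi_j,\vartheta-\theta_k\rangle|\le C\xi^2. \tag{11}$$

Combining (10) and (11),

$$|s_j(\vartheta)-1-\ell\langle\psi_j,\bar\Delta_k\rangle|\le CV_k. \tag{12}$$

### B.3 The clipped gradient is almost a supergradient

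Fix $t=k\mu+\ell+1$ with $0\le\ell<\mu$, and fix $\|u\|\le B$. On the minibatch of this step, define

$$f_j(y)=\min\{y,\ \mu|a_j|/\ell\},\qquad \hat\Psi_t(z)=\sum_jf_j(a_j\langle\psi_j,z\rangle),$$

with $f_j(y)=y$ when $\ell=0$.

Suppose $\ell\ge1$. By (1), the mask $\zeta_j$ is a supergradient of $f_j$ at

$$y_j=\frac{\mu}{\ell\varepsilon}\,a_j\big(s_j(\vartheta_{t-1})-1\big).$$

Equivalently, $y_j$ maximizes the 1-Lipschitz function $y\mapsto f_j(y)-\zeta_jy$. By (12), $|y_j-a_j\langle\psi_j,\bar z_k\rangle|\le C|a_j|V_k/\varepsilon$. Summing over $j$ gives

$$\hat\Psi_t(u)-\hat\Psi_t(\bar z_k)\le\sum_j\zeta_ja_j\langle\psi_j,u-\bar z_k\rangle+CV_k/\varepsilon .$$

This also holds for $\ell=0$, where no token with $a_j\neq0$ is clipped.

By (11), replacing $\psi_j$ with $\nabla s_j(\vartheta_{t-1})$ costs at most $C\xi(B+\xi/\varepsilon)$. By (10), replacing $\bar z_k$ on the right with $\mu\Delta_t/\varepsilon$ costs at most $CV_k/\varepsilon$. Thus, on every path,

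$$
\hat\Psi_t(u)-\hat\Psi_t(\bar z_k)\le\frac\mu\varepsilon\Big\langle g_t,\frac\varepsilon\mu u-\Delta_t\Big\rangle+C\Big(\xi B+\frac{V_k}\varepsilon\Big). \tag{13}
$$

### B.4 Summation over rounds

Divide the rounds into blocks of length $K_0=\lceil(\xi\gamma)^{-1/2}\rceil$. On each block, let $u_k$ be a measurably chosen maximizer of $\Psi_\theta$ over $\|u\|\le B$, where $\theta$ is the first iterate of the block. By (8) and Lemma 7(1),

$$\Psi^*_B(\theta_k)\le\Psi_{\theta_k}(u_k)+CB\xi K_0\le\Psi_{\theta_k}(u_k)+CB\sqrt{\xi/\gamma}. \tag{14}$$

The variables $u_k$, $\bar z_k$ and $\mathbf 1\{k<\tau\}$ are $\mathcal H_k$-measurable. Take $u=u_k$ in (13) and average over the $\mu$ steps of the round. The conditional expectation of the left side is exactly $\Psi_{\theta_k}(u_k)-\Psi_{\theta_k}(\bar z_k)$. This uses only the marginal law of each minibatch.

Replace $\bar z_k$ by $z_k$ using (8) and (10). Then sum over $k<\tau$ and apply (9) and (14):

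$$
\mathbb E\sum_{k<\tau}\big[\Psi^*_B(\theta_k)-\Psi_{\theta_k}(z_k)\big]\le\frac1\varepsilon\,\mathbb E\Big[\sum_{t\le\mu\tau}\Big\langle g_t,\frac\varepsilon\mu u_{k(t)}\Big\rangle-W_{\mu\tau}\Big]+CK\Big(\frac\eta\varepsilon+B\sqrt{\xi/\gamma}\Big).
$$

Here $k(t)$ is the round containing step $t$. Apply Lemma 7(4) with $R=\varepsilon B/\mu$ and $L\le K/K_0+1$. We obtain

$$
\mathbb E\sum_{k<\tau}\big[\Psi^*_B(\theta_k)-\Psi_{\theta_k}(z_k)\big]+\frac{\mathbb EW_{\mu\tau}}{2\varepsilon}\le CK\delta(B). \tag{15}
$$

Since $W_{\mu\tau}\ge0$, Theorem 1 follows. ∎

If clipping is removed, the same proof applies with $f_j(y)=y$ and $\zeta_j=1$. It then gives (4) with $\Psi_\theta(z)$ replaced by $\langle F(\theta),z\rangle$.

## Appendix C. Proof of Proposition 2

Responses consist of one token in $\{0,1\}$, with $\pi_\theta(1)=1/(1+e^{-\theta})$ and $\theta_0=0$. Rewards are independent Bernoulli variables, with mean $\frac12+\rho$ for token 1 and $\frac12-\rho$ for token 0, where $0<\rho\le\frac1{10}$. Each of the $\mu=2$ steps uses an independent group of size two, with $a_j=r_j-(r_1+r_2)/2$.

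We may take $w_1=M=1$. The mean gradient is $F(\theta)=2\rho\,\pi_\theta(0)\pi_\theta(1)$. Since $\xi K\to0$, all iterates tend to zero uniformly. The statements below hold for sufficiently small $\xi$.

### Case 1: The term $\xi\gamma/\varepsilon$

Take $\rho=\frac1{10}$, so that $P_0(1)=\frac3{20}$ and $N_0(1)=\frac1{10}$. The function $\Psi_\theta$ is piecewise linear, with kinks at $\pm2/\pi_\theta(0)$ and $\pm2/\pi_\theta(1)$. As $\theta\to0$, its successive slopes tend to

$$\tfrac1{10},\quad\tfrac3{40},\quad\tfrac1{20},\quad\tfrac1{80},\quad-\tfrac1{40}.$$

The second and fourth pieces are absent at $\theta=0$. Hence $\Psi_{\theta_k}$ has a unique maximizer $z_k^*\in[3,5]$, and the gap in round $k$ is at least $|z_k-z_k^*|/100$.

Given $\mathcal H_k$, consider two events. In both, the first group has tokens $(1,0)$ and the second group has equal rewards. The rewards of the first group are $(1,0)$ in one event and $(0,1)$ in the other. Each event has probability at least $1/100$.

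The gradients of the round are $(\frac12,0)$ on the first event and $(-\frac12,0)$ on the second. Adam's denominators therefore agree on the two events, and they are at most 4. So the two values of $z_k$ differ by at least $\xi\gamma/(4\varepsilon)$. One of them is at least $\xi\gamma/(8\varepsilon)$ from $z_k^*$. The expected gap is thus at least $c\,\xi\gamma/\varepsilon$ in every round.

### Case 2: The term $\varepsilon/\xi$

Fix any $\rho\le\frac1{10}$. Given all earlier steps, the unclipped gradient has mean $F(\theta_k)+O(\xi)$, which is at most $\rho$ in absolute value.

Clipping occurs only at the second step of a round. Each $s_j$ is monotone in $\theta$, so a removed term $a_js_j'$ has the sign of $\Delta_{t-1}$, which is the sign of $m_{t-1}$. Clipping can therefore only decrease $m_{t-1}g_t$. It follows that

$$\mathbb Em_t^2\le\beta_1^2\,\mathbb Em_{t-1}^2+2\beta_1\gamma\rho\,\mathbb E|m_{t-1}|+9\gamma^2\le\beta_1\mathbb Em_{t-1}^2+\gamma(\rho^2+9\gamma).$$

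By induction, $\mathbb Em_t^2\le\rho^2+9\gamma$.

At each odd step $s$, we have $|g_s|=\frac12$ with conditional probability at least $\frac15$. Put

$$Z=(1-\beta_2)\sum_{s\le t,\ s\text{ odd}}\beta_2^{t-s}\,\mathbf 1\{|g_s|=\tfrac12\},$$

so that $\hat v_t\ge Z/4$. For large $t$, the weights in $Z$ sum to at least $\frac14$, so its compensator is at least $\frac1{20}$. Its martingale part has variance at most $1-\beta_2\le\gamma$. Chebyshev's inequality gives $\Pr(Z<\frac1{40})\le C\gamma$.

Use Lemma 7(1) on this event and the bound on $\mathbb Em_t^2$ off it. For all $k$ beyond a threshold depending only on $\beta_1$ and $\beta_2$,

$$\mathbb E|z_k|\le C_1(\xi/\varepsilon)(\rho+\sqrt\gamma),$$

where $C_1$ depends only on $\kappa$.

Suppose that $\varepsilon/\xi\ge C_1\sqrt\gamma$, and choose $\rho=\min\{\frac1{10},\varepsilon/(C_1\xi)\}$. Then $\mathbb E|z_k|\le2$. Since $\Psi_{\theta_k}(3)=3F(\theta_k)$, the gap is at least $F(\theta_k)(3-z_k)$ by (3). Here $F(\theta_k)\to\rho/2$ uniformly and $z_k$ is bounded. The average expected gap is therefore at least $\rho/2-o(1)$, and $\rho/2\ge c\min\{1,\varepsilon/\xi\}$. The worse of the two instances gives the claim.

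If instead $\varepsilon/\xi<C_1\sqrt\gamma$, then $\varepsilon/\xi\le C_1^2\,\xi\gamma/\varepsilon$, and Case 1 suffices. ∎

## Appendix D. Proof of Proposition 3

For $c\ge0$ we have $-y_-\le\min\{y,c\}\le c-y_-$. Applying this to the terms $\ell\ge1$ of (2) gives, for any policy family,

$$
\frac{P_\theta(z)-\mu N_\theta(z)}\mu\ \le\ \Psi_\theta(z)\ \le\ \frac{P_\theta(z)-\mu N_\theta(z)}\mu+\mu. \tag{16}
$$

By compactness, there is $c>0$ such that $\bar\Psi_x(y)\le\mu-c\|y\|$ for all $x\in\mathcal K$. Since $\bar\Psi_x(0)=0$, maximizers exist and have norm at most $\mu/c$. The function

$$\Gamma(x,y)=\max\bar\Psi_x-\bar\Psi_x(y)$$

is continuous for $x\in\mathcal K$ and convex in $y$. It satisfies $\Gamma\ge\max\{0,\ c\|y\|-\mu\}$.

The chain rule gives $\Psi_\theta(z)=\bar\Psi_{\phi(\theta)}(D\phi(\theta)z)$. The bounded right inverse then provides a fixed $B$ with $\Psi^*_B(\theta)=\max\bar\Psi_{\phi(\theta)}$ whenever $\phi(\theta)\in\mathcal K$.

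Put $x_k=\phi(\theta_k)$ and

$$y_k=(x_{k+1}-x_k)/\varepsilon=D\phi(\theta_k)z_k+O(\xi^2/\varepsilon).$$

Let $K=\lceil S/\varepsilon\rceil$, and let $\tau$ be the smaller of $K$ and the first $k$ with $x_k\notin\mathcal K$. Theorem 1, (8) and (5) give

$$\mathbb E\Big[\varepsilon\sum_{k<\tau}\Gamma(x_k,y_k)\Big]\to0. \tag{17}$$

Place the runs on a common probability space. Every subsequence has a further subsequence along which the variable in (17) tends to zero almost surely. Fix an outcome on which it does. It suffices to show that any subsequence of these paths has a further subsequence converging uniformly to a solution on $[0,S]$.

Pass to a subsequence with $\min\{\varepsilon\tau,S\}\to S'$. Let $y^\varepsilon(\sigma)=y_k$ on $[k\varepsilon,(k+1)\varepsilon)$ for $k<\tau$, and let it be zero afterwards. On intervals where $\Gamma(x_k,y_k)>1$, we have $\|y_k\|\le(\mu+1)\Gamma(x_k,y_k)/c$. These intervals have total length $o(1)$, and setting $y^\varepsilon=0$ on them changes it by $o(1)$ in $L^1$.

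The modified functions are bounded by $(\mu+1)/c$. A subsequence therefore converges weakly in $L^2$ to a bounded function $y$. The stopped paths converge uniformly to

$$X(\sigma)=x_0+\int_0^\sigma y .$$

Their piecewise constant versions do too, since each round moves $x_k$ by $O(\xi)$. In particular, $X$ stays in $\mathcal K$ on $[0,S']$.

The function $\Gamma$ is uniformly continuous on the product of $\mathcal K$ with a ball. For the modified functions this gives $\int_0^{S'}\Gamma(X,y^\varepsilon)\,d\sigma\to0$. This integral is convex and continuous in $y^\varepsilon\in L^2$, so it is weakly lower semicontinuous. Hence $\Gamma(X,y)=0$ almost everywhere, and $X$ solves (6) on $[0,S']$.

By hypothesis, $X$ stays in the interior of $\mathcal K$. Uniform convergence then rules out an exit by time $S$ for small $\varepsilon$. Thus $S'=S$, and the stopped paths agree with $X^\varepsilon$ on $[0,S]$. ∎

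## Appendix E. Overshoot and Clipped Tokens

If $F=\nabla J$, the Lipschitz bound of Section B.1 gives

$$J(\theta_{k+1})-J(\theta_k)=\varepsilon\langle F(\theta_k),z_k\rangle+O(\xi^2). \tag{18}$$

### E.1 Proof of Proposition 4

In (2), write $\min\{y,c\}=y-(y-c)_+$ and keep only the penalty with $\ell=\mu-1$. By (11) and (18),

$$\varepsilon\Psi_{\theta_k}(z_k)\le J(\theta_{k+1})-J(\theta_k)-O_k/\mu+C\xi^2 .$$

Insert this into Theorem 1 with $\tau=K$, and use $\xi^2\le\eta$. For the second claim take $B=0$, for which $\Psi_0^*=0$ and $\varepsilon\delta(0)=\eta$. ∎

### E.2 Proof of Proposition 5

*(a)* If $P\le\bar\chi N$, then $\mu N-P\ge\frac{\mu-\bar\chi}{1+\bar\chi}(P+N)$. By (16), for $k<\tau$,

$$\Psi_{\theta_k}(z_k)\le\mu-\frac{\mu-\bar\chi}{\mu(1+\mu)}\,(P_{\theta_k}+N_{\theta_k})(z_k).$$

Theorem 1 with $B=0$ gives $\mathbb E\sum_{k<\tau}\Psi_{\theta_k}(z_k)\ge-CK\eta/\varepsilon$. By (11), $D_k\le\varepsilon(P_{\theta_k}+N_{\theta_k})(z_k)+C\xi^2$. These three inequalities prove (a).

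*(b)* Suppose that $\chi(\theta_0)>\mu$. By (16) and continuity, there are a unit vector $u$ and $c>0$ such that $\Psi_\theta(Bu)\ge cB$ for all $B\ge0$ and all $\theta$ in a neighborhood of $\theta_0$. If clipping is removed and $F(\theta_0)\ne0$, the same holds with $\Psi_\theta(z)=\langle F(\theta),z\rangle$, and we use the last remark of Appendix B.

By Lemma 7(1), we can choose $c_0$ so that the first $K=\lceil c_0/\xi\rceil$ rounds stay in this neighborhood. Apply Theorem 1 with $B=b\xi/\varepsilon$ for a constant $b>0$. Under (5), $\varepsilon\delta(B)=\xi(b^2+o(1))$. Therefore

$$\frac1K\,\mathbb E\sum_{k<K}\varepsilon\Psi_{\theta_k}(z_k)\ge\xi\big(cb-Cb^2-o(1)\big).$$

On the other hand, (11) and $\varepsilon'\le2\varepsilon$ give

$$\varepsilon\Psi_{\theta_k}(z_k)\le\varepsilon P_{\theta_k}(z_k)\le O_k+2\varepsilon+C\xi^2=O_k+o(\xi).$$

Taking $b=c/(2C)$ proves (b). ∎

### E.3 Proof of Proposition 6

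Let $t=k\mu+\ell+1$. By (10) and (11),

$$\langle g_t,\Delta_t\rangle=\sum_j\zeta_ja_j\langle\psi_j,\bar\Delta_k\rangle+O(V_k).$$

Write $\zeta_j=1-(1-\zeta_j)$ and apply (12) to the clipped part, which is absent for $\ell=0$. Summing over the round gives

$$\sum_{t=k\mu+1}^{(k+1)\mu}\langle g_t,\Delta_t\rangle=Y_k-Q_k+O(V_k),\qquad Y_k=\sum_{\ell=0}^{\mu-1}\sum_ja_j\langle\psi_j,\bar\Delta_k\rangle .$$

We have $|Y_k|\le C\xi$. By (10) and (18),

$$\mathbb E[Y_k\mid\mathcal H_k]=\mu\langle F(\theta_k),\bar\Delta_k\rangle=J(\theta_{k+1})-J(\theta_k)+O(V_k).$$

Define the martingale $Z_{k'}=\sum_{k<k'}(Y_k-\mathbb E[Y_k\mid\mathcal H_k])$. By (9), on every path and for every $k'\le K$,

$$J(\theta_{k'})-J(\theta_0)=\sum_{k<k'}Q_k+W_{\mu k'}-Z_{k'}+O(K\eta). \tag{19}$$

The first claim follows from $W_{\mu k'}\ge0$ and the maximal Azuma–Hoeffding inequality.

Under the hypothesis of the second claim, every gap in (15) is nonnegative. Hence $0\le\mathbb EW_{\mu\tau}\le CK\varepsilon\delta(B)$. Also $\mathbb E|Z_\tau|\le C\xi\sqrt K$ and $\eta\le\varepsilon\delta(B)$. Substituting these bounds into (19) with $k'=\tau$ completes the proof. ∎
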